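\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\domain}{\operatorname{Dom}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\system}{\operatorname{Sys}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Ima}{\operatorname{Im}}

\title{Finite-dimensional stabilization of infinite-dimensional systems by power iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
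\maketitle

\begin{abstract}
This paper considers linear systems on Banach spaces whose input operator is bounded and whose output operator is bounded on the domain of the generator.
We give a short proof that such a system is exponentially stabilized by some finite-dimensional controller if and only if it is stabilizable, detectable, and has finite unstable part.
Xia, Casadei, Ferrante, and Scardovi obtained this equivalence under a basis or quasi-finiteness assumption, which is not needed here.
The proof approximates the projection onto the unstable modes by power iteration.
Each iterate is estimated by a chain of first-order filters with autonomous error, so the closed loop is triangular.
\end{abstract}

\section{Introduction}

\subsection{Background}
When an infinite-dimensional system has only finitely many unstable modes, it is natural to estimate those modes and feed the estimate back.
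The obstacle is that the stable modes also appear in the measurement.
They corrupt the estimate and may destabilize the loop, an effect known as spillover.

Many designs handle spillover through an eigenfunction expansion.
Schumacher \cite{schumacher} uses completeness of the eigenvectors to approximate a stabilizing gain by one that a finite-dimensional controller can realize.
Other designs add many stable modes to the observer and bound the effect of the remaining ones \cite{sakawa,balas}, recently by Lyapunov \cite{katz,lhachemi} or small-gain \cite{grune} arguments.
Xia, Casadei, Ferrante, and Scardovi \cite{xia} developed this approach for abstract Cauchy problems with unbounded output operators.
They show that stabilizability, detectability, and a finite unstable part are necessary \cite[Thm.~3.4]{xia}.
These conditions are shown to be sufficient when the state space has a Schauder basis of finite-dimensional invariant subspaces \cite[Thm.~4.2]{xia}, and when the system is quasi-finite \cite[Thm.~4.13]{xia}.
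The size of the gap between the necessary and the sufficient conditions is left open there.

A second approach works in the frequency domain.
It combines coprime factorization, rational approximation, robustness of input-output stability, and the equivalence of input-output and internal stability; see \cite{jacobson,logemann} and \cite[Chapters 7--9]{curtain}.
For Hilbert state spaces and bounded finite-rank input and output operators, this theory gives finite-dimensional controllers without any basis assumption.
Unbounded operators can be made bounded by adding filters, as is done in \cite{natarajan} for parabolic systems.
One therefore expects the extra assumptions of \cite{xia} to be removable, although this route rests on a substantial body of theory.

A third approach starts from Luenberger's observation \cite{luenberger} that a linear function of the state solving a Sylvester equation can be estimated with autonomous error.
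It was applied to parabolic equations by Fujii \cite{fujii} and Nambu \cite{nambu}.
The work closest to ours is that of Harkort and Deutscher \cite{harkort}, on systems with bounded input and output operators.
They reconstruct fictitious outputs, free of spillover, by a cascade of observers, and pass these outputs to a compensator designed on a finite-dimensional approximation.
They show that the resulting perturbation of the closed-loop eigenvalues decreases exponentially with the order of the compensator.

\subsection{Contributions and outline of the paper}
We give a direct proof that, in the setting of \cite{xia}, the three necessary conditions are always sufficient.
The result contains the three theorems of \cite{xia} quoted above.

The filter cascade that we use, and the idea that it suppresses the stable modes at a geometric rate, are due to \cite{luenberger,harkort}.
Our contribution is the formula
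\[
P_n=\Theta_u^{-n}Q\,\Theta^n
\]
and the short argument it permits.
Here $\Theta$ is a Cayley transform of the generator, $\Theta_u$ is its unstable part, and $Q$ is a projection onto the unstable modes built from the output operator.
The cascade estimates $P_nx$ with autonomous error, and the spectral radius formula shows that $P_n$ converges in norm to the unstable spectral projection.
The cascade followed by a constant gain is then already a stabilizing controller.
No second observer, eigenfunction expansion, input-output gain, Lyapunov function, or transfer function is involved.

Section~\ref{sect:problem} states the problem and the main theorem.
Section~\ref{sect:necessary} proves necessity by a classical compactness argument, included to keep the paper self-contained.
Section~\ref{sect:sufficient} proves sufficiency.
Section~\ref{sect:example} applies the construction to a system that is not quasi-finite.

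\subsection{Notations}
All spaces are complex Banach spaces; Remark~\ref{rmk:real} covers real scalars.
The domain $\domain(A)$ of a closed operator carries the graph norm.
We write $\spec(\cdot)$ for the spectrum and $r(\cdot)$ for the spectral radius.
The sets $\CC_{\geq a}$ and $\CC_{\leq a}$ are the half-planes $\operatorname{Re}z\geq a$ and $\operatorname{Re}z\leq a$.
The relation $f\lesssim g$ means $f\leq cg$ for a constant $c$.
A generator $A$ of a strongly continuous semigroup is \emph{exponentially stable} if $\|e^{At}\|\lesssim e^{-\beta t}$ on $t\geq0$ for some $\beta>0$.

\section{Problem statement}\label{sect:problem}

Let $A$ generate a strongly continuous semigroup on $X$, and let $B:U\to X$ and $C:\domain(A)\to Y$ be bounded.
None of $U$, $X$, $Y$ is assumed finite-dimensional.
We denote by $S=\system(A,B,C)$ the system
\begin{equation}\label{eq:system}
\dot x=Ax+Bu,\qquad y=Cx .
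\end{equation}
A \emph{trajectory} is a classical solution $(u,x,y)$ on $t\geq0$, that is, $u$ is continuous and $x$ is continuous in $\domain(A)$ and continuously differentiable in $X$.

\begin{problem}\label{prob:control}
Find a finite-dimensional space $W$ and bounded operators $E:W\to W$, $F:Y\to W$, $G:W\to U$ such that the controller $\dot w=Ew+Fy$, $u=Gw$ makes the closed loop
\begin{equation}\label{eq:closedloop}
\dot x=Ax+BGw,\qquad \dot w=FCx+Ew
\end{equation}
exponentially stable.
This means that, for some $\beta>0$, we have $\|(x(t),w(t))\|\lesssim e^{-\beta t}\|(x(0),w(0))\|$ uniformly over $t\geq0$ and all classical solutions.
\end{problem}

The following notions are those of \cite[Defs.~3.1 and 3.5]{xia}.

\begin{definition}\label{def:main}
The system $S$
\begin{enumerate}[(a)]
\item is \emph{stabilizable} if the initial states of the trajectories with $x(t)\to0$ are dense in $X$;
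\item is \emph{detectable} if $x(t)\to0$ along every trajectory with $u=0$ and $y=0$;
\item has \emph{finite unstable part} if $X=X_u\oplus X_s$ for closed subspaces invariant under every $e^{At}$, where $\dim X_u<\infty$ and the restriction of $A$ to $X_s$ is exponentially stable.
\end{enumerate}
\end{definition}

In (c), let $P:X\to X_u$ be the projection along $X_s$.
It commutes with the semigroup, so $A=\diag(A_u,A_s)$, and $X_u\subseteq\domain(A)$ because a semigroup on a finite-dimensional space is a matrix exponential.
Splitting $B$ and $C$ accordingly writes $S$ as a finite-dimensional system in parallel with an exponentially stable one.
Conversely, the two state spaces of such a parallel connection satisfy (c), so (c) also agrees with \cite[Def.~3.3]{xia}.

\begin{theorem}\label{thm:main}
Problem~\ref{prob:control} is solvable for $S=\system(A,B,C)$ if and only if $S$ is stabilizable, detectable, and has finite unstable part.
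\end{theorem}

Theorems 3.4 and 4.2 of \cite{xia} are special cases.
So is \cite[Thm.~4.13]{xia}, since a quasi-finite system has finite unstable part by definition.

\subsection{Semigroup preliminaries}
We use the following textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $\|e^{At}\|\leq ae^{\omega t}$ and $D$ is bounded, then $A+D$ generates a semigroup with norm at most $ae^{(\omega+a\|D\|)t}$ \cite[Chpt.~3, Thm.~1.1]{pazy}.
In particular, exponential stability survives small bounded perturbations.
\item\label{F2} If $A_1,A_2$ are exponentially stable and $D$ is bounded, then $\left[\begin{smallmatrix}A_1&D\\0&A_2\end{smallmatrix}\right]$ is exponentially stable.
Indeed, the off-diagonal entry of its semigroup is $\int_0^te^{A_1(t-s)}De^{A_2s}\,ds$, of norm $\lesssim te^{-\beta t}$.
\item\label{F3} If $\|e^{At}\|\lesssim e^{\omega t}$, then $\spec(A)\subseteq\CC_{\leq\omega}$.
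For $\lambda\notin\spec(A)$, the nonzero spectrum of $(A-\lambda)^{-1}$ is $\{(z-\lambda)^{-1}\mid z\in\spec(A)\}$ \cite[Thms.~II.1.10 and IV.1.13]{engel}.
\end{enumerate}

The closed loop is well-posed although $C$ is unbounded.
The change of variable in the next proof is taken from \cite[Prop.~2.5]{xia}.

\begin{lemma}\label{lem:wellposed}
There is a strongly continuous semigroup on $X\times W$ whose orbits starting in $\domain(A)\times W$ are exactly the classical solutions of \eqref{eq:closedloop}.
\end{lemma}
\begin{proof}
Fix $\lambda\notin\spec(A)$.
The operator $M=FC(A-\lambda)^{-1}:X\to W$ is bounded, and $FC=MA-\lambda M$ on $\domain(A)$.
In the variables $x$ and $\eta=w-Mx$, equation \eqref{eq:closedloop} reads
\[
\dot x=Ax+BG(\eta+Mx),\qquad \dot\eta=(E-MBG)(\eta+Mx)-\lambda Mx .
\]
The right-hand side is a bounded perturbation of $\diag(A,0)$, so \ref{F1} applies.
\end{proof}

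By density, the closed loop is exponentially stable if and only if this semigroup decays exponentially in norm.

\section{Necessary conditions}\label{sect:necessary}

Here we prove the ``only if'' part of Theorem~\ref{thm:main}.
The point is that a finite-dimensional controller changes the evolution of the plant only by a compact operator.
This is the usual argument for quasi-compact semigroups \cite[Sect.~V.3]{engel}; see also \cite{desch,jacobson}.
It relies on a standard consequence of the analytic Fredholm theorem.

\begin{lemma}\label{lem:riesz}
Let $\Phi=\Psi+J$ be an operator on $X$, where $\|\Psi\|\leq1/2$ and $J$ is compact.
There is a finite-rank projection $P$, commuting with every bounded operator that commutes with $\Phi$, such that $r(\Phi|_{\Ker P})<1$.
\end{lemma}
\begin{proof}
For $|z|>1/2$ we have $z-\Phi=(z-\Psi)(I-J(z))$, where $J(z)=(z-\Psi)^{-1}J$ is compact and holomorphic in $z$.
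For such a family on a connected open set, $I-J(z)$ is either nowhere invertible or invertible outside a locally finite set \cite[Chpt.~VII, Thm.~1.9]{kato}.
The second case holds, since $J(z)\to0$ as $z\to\infty$.
Hence $Z=\{z\in\spec(\Phi)\mid|z|\geq1\}$ is a finite set of isolated points of $\spec(\Phi)$.

Let $\Gamma$ consist of small circles around these points, and let $P$ be the Riesz projection of $Z$.
As $(z-\Psi)^{-1}$ is holomorphic inside $\Gamma$, the resolvent identity gives
\[
P=\frac1{2\pi i}\int_\Gamma(z-\Phi)^{-1}dz=\frac1{2\pi i}\int_\Gamma(z-\Phi)^{-1}J(z-\Psi)^{-1}dz .
\]
The first integral gives the commutation property.
The second shows that the projection $P$ is compact, hence of finite rank.
The spectrum of $\Phi|_{\Ker P}$ is $\spec(\Phi)\setminus Z$, a compact subset of the open unit disc.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
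Assume that \eqref{eq:closedloop} is exponentially stable.
By Lemma~\ref{lem:wellposed}, every $x_0\in\domain(A)$ gives a closed-loop solution starting at $(x_0,0)$, and therefore a trajectory of $S$ with $x(t)\to0$.
So $S$ is stabilizable.
If $(0,x,0)$ is a trajectory of $S$, then $(x,0)$ solves \eqref{eq:closedloop} and $x(t)\to0$.
So $S$ is detectable.

Write $(\Psi(t)x_0,V(t)x_0)$ for the closed-loop orbit of $(x_0,0)$.
The operators $\Psi(t)$ and $V(t)$ have norm at most $ae^{-\beta t}$ for some $a,\beta>0$.
Fix $\tau>0$ with $\|\Psi(\tau)\|\leq1/2$.
By variation of constants and density of $\domain(A)$,
\[
e^{A\tau}=\Psi(\tau)+J,\qquad Jx_0=-\int_0^\tau e^{A(\tau-s)}BG\,V(s)x_0\,ds .
\]
For $\|x_0\|\leq1$, the integrand lies in the set $\{e^{As}BGw\mid0\leq s\leq\tau,\ \|w\|\leq a\}$, which is compact because $\dim W<\infty$.
The closed convex hull of a compact set is compact (Mazur's theorem), and this hull contains $-Jx_0/\tau$.
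Thus $J$ is compact.

Apply Lemma~\ref{lem:riesz} to $\Phi=e^{A\tau}$, and set $X_u=\Ima P$ and $X_s=\Ker P$.
Both subspaces are invariant under every $e^{At}$, and $\dim X_u<\infty$.
On $X_s$, the powers of $e^{A\tau}$ decay geometrically by the spectral radius formula.
Since $e^{At}$ is bounded for $0\leq t\leq\tau$, the restriction of $A$ to $X_s$ is exponentially stable.
\end{proof}

\section{Sufficient conditions}\label{sect:sufficient}

Throughout this section, $S$ is stabilizable, detectable, and has finite unstable part.
We move into $X_s$ the generalized eigenspaces of $A_u$ whose eigenvalues have negative real part.
By \ref{F3}, there is then $\delta>0$ such that
\begin{equation}\label{eq:gap}
\spec(A_u)\subseteq\CC_{\geq0},\qquad \spec(A_s)\subseteq\CC_{\leq-2\delta}.
\end{equation}
If $X_u=0$, the zero controller solves the problem, so we assume $d=\dim X_u\geq1$.
By \eqref{eq:gap}, the resolvent
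\[
R=(A+\delta)^{-1}
\]
exists.
It maps $X$ boundedly into $\domain(A)$, so $CR^k:X\to Y$ is bounded for every $k\geq1$.

\begin{definition}
An operator $H:X\to X_u$ is \emph{reconstructible} if
\begin{equation}\label{eq:H}
H=\sum_{k=1}^NL_kCR^k
\end{equation}
for some $N\geq1$ and bounded operators $L_k:Y\to X_u$.
\end{definition}

The design has three steps.
We first find a stabilizing state feedback $u=KPx$.
We then approximate $P$ in norm by a reconstructible operator $H$, so that $u=KHx$ is still stabilizing.
Finally, we estimate $Hx$ by a chain of filters.

\subsection{State feedback}

\begin{lemma}\label{lem:feedback}
There is $K:X_u\to U$ such that $A+BKP$ is exponentially stable.
\end{lemma}
\begin{proof}
Let $\psi$ be a linear functional on $X_u$ with $\psi A_u=\lambda\psi$ and $\psi PB=0$, where $\lambda\in\spec(A_u)$.
Every trajectory satisfies $\psi Px(t)=e^{\lambda t}\psi Px(0)$.
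Since $\operatorname{Re}\lambda\geq0$, the functional $\psi P$ vanishes at $x(0)$ whenever $x(t)\to0$.
Stabilizability gives $\psi=0$.

This is the Hautus condition for the pair $(A_u,PB)$.
It remains valid when $U$ is replaced by a finite-dimensional subspace on which $PB$ has the same range.
Finite-dimensional pole placement \cite[Chapters 3 and 5]{sontag} then gives $K$ such that $A_u+PBK$ is Hurwitz.
On $X_s\oplus X_u$, the operator $A+BKP$ is triangular with diagonal blocks $A_s$ and $A_u+PBK$, so \ref{F2} applies.
\end{proof}

\subsection{Power iteration}

\begin{lemma}\label{lem:power}
There are reconstructible operators $P_n$ and $\rho<1$ such that $\|P_n-P\|\lesssim\rho^n$.
\end{lemma}
\begin{proof}
We first construct a reconstructible $Q$ that is the identity on $X_u$.
The subspace
\[
\{v\in X_u\mid CR^kv=0\text{ for all }k\geq1\}
\]
is invariant under $R$.
If it were nonzero, it would contain an eigenvector $v$ of $R$.
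Then $Av=\lambda v$ with $\operatorname{Re}\lambda\geq0$, and $Cv=(\lambda+\delta)CRv=0$.
The trajectory $(0,e^{\lambda t}v,0)$ would contradict detectability.
So the subspace is zero, and by Cayley--Hamilton the map
\[
X_u\to Y^d,\qquad v\mapsto(CRv,\dots,CR^dv)
\]
is injective.
Its range is finite-dimensional, hence complemented, so it has a bounded left inverse $(Q_1,\dots,Q_d)$.
The operator $Q=\sum_{k=1}^dQ_kCR^k$ satisfies $Qv=v$ for all $v\in X_u$.

Next consider the Cayley transform
\[
\Theta=I+2\delta R=\diag(\Theta_u,\Theta_s),
\]
which corresponds to the function $\theta(z)=(z+3\delta)/(z+\delta)$.
Since $|z+3\delta|^2-|z+\delta|^2=4\delta(\operatorname{Re}z+2\delta)$, we have $|\theta|>1$ on $\CC_{\geq0}$ and $|\theta|\leq1$ on $\CC_{\leq-2\delta}$.
By \ref{F3}, $\spec(\Theta_u)=\theta(\spec(A_u))$ and $\spec(\Theta_s)\subseteq\theta(\spec(A_s))\cup\{1\}$.
Hence \eqref{eq:gap} shows that $\Theta_u$ is invertible and
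\begin{equation}\label{eq:radii}
r(\Theta_u^{-1})<1,\qquad r(\Theta_s)\leq1 .
\end{equation}
Define
\begin{equation}\label{eq:Pn}
P_n=\Theta_u^{-n}Q\,\Theta^n .
\end{equation}
Because $\Theta^n$ is a polynomial in $R$, the operator $P_n$ has the form \eqref{eq:H} with $N=d+n$.
It is the identity on $X_u$, and therefore
\[
P_n-P=\Theta_u^{-n}Q\,\Theta_s^n(I-P).
\]
By \eqref{eq:radii} and the spectral radius formula, the norm of this operator is $\lesssim\rho^n$ for every $\rho$ with $r(\Theta_u^{-1})<\rho<1$.
\end{proof}

\subsection{The controller}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Take $K$ from Lemma~\ref{lem:feedback}.
By Lemma~\ref{lem:power} and \ref{F1}, there is a reconstructible $H$ such that $A+BKH$ is exponentially stable.
Write $H$ as in \eqref{eq:H}, and define bounded operators $H_j:X\to X_u$ by Horner's rule:
\[
H_{N+1}=0,\qquad H_j=(L_jC+H_{j+1})R\quad(j=N,\dots,1).
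\]
Then $H_1=H$, and $H_j(A+\delta)=L_jC+H_{j+1}$ on $\domain(A)$.
Consequently, every trajectory of $S$ satisfies
\begin{equation}\label{eq:chain}
\frac{d}{dt}H_jx=-\delta H_jx+H_{j+1}x+L_jy+H_jBu\qquad(j=1,\dots,N).
\end{equation}
The controller is a copy of these equations on $W=X_u^N$:
\begin{equation}\label{eq:controller}
\dot w_j=-\delta w_j+w_{j+1}+L_jy+H_jBu\quad(j=1,\dots,N),\qquad u=Kw_1,
\end{equation}
where $w_{N+1}=0$.
Substituting $u=Kw_1$ puts it in the form required by Problem~\ref{prob:control}.

Set $\eta_j=w_j-H_jx$.
Subtracting \eqref{eq:chain} from \eqref{eq:controller}, the closed loop becomes
\[
\dot x=(A+BKH)x+BK\eta_1,\qquad \dot\eta_j=-\delta\eta_j+\eta_{j+1}\quad(j=1,\dots,N),
\]
with $\eta_{N+1}=0$.
The $\eta$-equation is autonomous and finite-dimensional, and its only eigenvalue is $-\delta$.
By \ref{F2}, the system in $(x,\eta)$ is exponentially stable.
The map $(x,w)\mapsto(x,\eta)$ is bounded with bounded inverse, so \eqref{eq:closedloop} is exponentially stable as well.
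\end{proof}

\begin{remark}\label{rmk:real}
Theorem~\ref{thm:main} also holds for real Banach spaces, with spectra and eigenvectors taken in the complexification.
In Lemma~\ref{lem:riesz}, the set $Z$ is symmetric under conjugation, so $P$ is real.
In Section~\ref{sect:sufficient}, the splitting and $\delta$ are real, and the gain $K$ and the left inverse $(Q_1,\dots,Q_d)$ can be chosen real.
The controller \eqref{eq:controller} is then real.
\end{remark}

\section{Example}\label{sect:example}

Consider an unstable scalar equation whose state is measured through a transport line:
\begin{equation}\label{eq:delay}
\left\{
\begin{aligned}
\dot p(t)&=p(t)+u(t),\\
\partial_tz(t,\xi)&=-\partial_\xi z(t,\xi)\quad\text{on }\RR_{\geq0}\times[0,1],\\
z(t,0)&=p(t),\\
y(t)&=z(t,1).
\end{aligned}
\right.
\end{equation}
This is $\system(A,B,C)$ on $X=\CC\times L^2(0,1)$, with $\domain(A)=\{(p,z)\in\CC\times H^1(0,1)\mid z(0)=p\}$ and
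\[
A(p,z)=(p,-\partial_\xi z),\qquad Bu=(u,0),\qquad C(p,z)=z(1).
\]
The vector $v=(1,e^{-\xi})$ satisfies $Av=v$.
On $X_s=\{0\}\times L^2(0,1)$, the operator $A$ generates the right shift, which vanishes for $t\geq1$.
So the system has finite unstable part, with $X_u=\CC v$ and $P(p,z)=pv$.
It is stabilizable, because the feedback $u=-2p$ makes it exponentially stable by \ref{F2}.
It is detectable, because $u=0$ gives $y(t)=e^{t-1}p(0)$ for $t\geq1$, so that $y=0$ forces $x(0)\in X_s$.

Identify $X_u$ with $\CC$ through $v$, and take $K=-2$ and $\delta=1$.
Then $Rv=v/2$, $Q=2e\,CR$, and $\Theta_u=2$.
Expanding \eqref{eq:Pn} gives
\[
P_n=\sum_{k=1}^{n+1}L_kCR^k,\qquad L_k=2^{k-n}\binom{n}{k-1}e .
\]
With these coefficients, the controller \eqref{eq:controller} of order $n+1$ stabilizes \eqref{eq:delay} for all sufficiently large $n$.

Neither sufficient condition of \cite{xia} covers this system.
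A matrix exponential never vanishes, so $X_s$ contains no nonzero finite-dimensional invariant subspace.
Projecting onto $X_s$ shows that every finite-dimensional invariant subspace of $X$ lies in $\CC v$.
Hence $X$ has no Schauder basis of such subspaces.
Moreover, $X_s$ is exactly the set of states that decay without input, so the splitting above is the only one allowed by Definition~\ref{def:main}(c).
Its stable subsystem is
\[
\partial_t\zeta=-\partial_\xi\zeta-e^{-\xi}u,\qquad\zeta(t,0)=0,\qquad y_s=\zeta(t,1),
\]
which has the constant trajectory $u=1$, $\zeta=e^{-\xi}-1$, $y_s=e^{-1}-1$.
Its IO-$(1,0)$-gain in the sense of \cite[Def.~4.7]{xia} is therefore at least $1-e^{-1}$.
Quasi-finiteness requires splittings that make this gain arbitrarily small, so \eqref{eq:delay} is not quasi-finite.

\section{Conclusion}
For systems with a bounded input operator and an output operator bounded on the domain of the generator, stabilizability, detectability, and a finite unstable part characterize exponential stabilization by a finite-dimensional controller.
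The necessary conditions of \cite{xia} are thus sufficient, and quasi-finiteness is a strictly stronger requirement.
The controller is a chain of filters whose coefficients come from power iteration.
We have not treated unbounded input operators, and we make no claim that the order of the controller is minimal.

\end{document}
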